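# SHARP DIMENSION BOUNDS FOR SEMIALGEBRAIC EXACT DUALS OF CONVEX UNDIVIDED DISCRETE INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex discrete inclusions (DSIs) in $\mathbb R^n$, a nondegeneracy condition yields strong duality and Euler–Lagrange conditions with adjoint variables of dimension $n$. We determine the dimension required when this condition is dropped. We admit every dual problem that is built stage by stage and depends semialgebraically on semialgebraic data; finite labels are not counted. For undivided endpoint conditions and horizon $T>n$, the least dimension giving a zero gap and dual attainment is $n(n+1)$. If the endpoint terms of both the primal and the dual problem are divided, it is exactly half of this. For necessary and sufficient optimality conditions the corresponding numbers are $n^2$ and $n(n-1)/2+1$. The undivided lower bounds hold already for compact constraints and a linear cost.

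**Keywords:** Discrete inclusion, undivided endpoint constraints, exact duality, nondegeneracy, facial reduction, lower bound.

**AMS Subject Classification:** 49N15, 90C46, 90C25, 14P10.

## 1. Introduction

The object of this article is the problem

$$\text{minimize } f(x_0,x_T), \tag{1}$$

$$\text{(PD)}\qquad x_{t+1}\in F(x_t,t),\quad t=0,\dots,T-1, \tag{2}$$

$$(x_0,x_T)\in S,\qquad x_t\in D_t,\quad t=1,\dots,T-1. \tag{3}$$

The function $f:\mathbb R^{2n}\to\mathbb R\cup\{+\infty\}$, the sets $S$, $D_t$ and the graphs of $F(\cdot,t):\mathbb R^n\rightrightarrows\mathbb R^n$ are assumed convex throughout. They need not be closed. The optimal value is denoted by $\rho$.

In [7, Theorems 3.1 and 6.1], Mahmudov and Mastaliyeva characterize optimality in (PD) through locally adjoint mappings (LAMs), and construct a dual problem that attains the value $\rho$. Both results use adjoint vectors $x_t^*\in\mathbb R^n$, and each stage links only $x_t^*$ with $x_{t+1}^*$. Both assume nondegeneracy, that is, the existence of a trajectory in the relative interiors of all the constraints. We ask how large the adjoint variables must be if the stagewise form is kept and nondegeneracy is removed.

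Exact duals without constraint qualifications are known. Borwein and Wolkowicz [2] obtain them by facial reduction, and explicit conic forms are given by Ramana [10] and by Liu and Pataki [6]. For (PD), facial reduction adds one abnormal adjoint sequence per step. The number of steps can grow with the horizon: the chain $x_0=0$, $x_{t+1}^2\le x_t$, which is essentially Sturm's example [12], needs $T$ of them. Sharp bounds on this number continue to be studied for special classes, for instance in [4]. They concern one particular procedure and do not exclude smaller duals of another form.

We prove lower bounds for all stagewise constructions that are semialgebraic, and we give constructions that attain them. The least dimensions are as follows.

| | divided endpoints, $T\ge1$ | undivided endpoints, $T>n$ |
|---|---|---|
| exact dual problem | $n(n+1)/2$ | $n(n+1)$ |
| necessary and sufficient conditions | $n(n-1)/2+1$ | $n^2$ |

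Thus the adjoint vector of [7] must be replaced by a full matrix, but its size need not grow with $T$. Under nondegeneracy, dimension $n$ suffices for both kinds of endpoint conditions. Without it, undivided conditions exactly double the dimension of the dual variables. The usual reduction to divided conditions, which carries a copy of $x_0$ as an extra state, gives $n(2n+1)$ and is therefore not optimal.

Several ingredients are borrowed. The upper bounds start from facial reduction [2]. In the divided case we use the lexicographic functions of [8], whose extended-valued form is studied in [3]. The lower bounds use the method of exchanging data between two problems with a common certificate, which goes back to Hurwicz [5] and Mount and Reiter [9]; see also [1]. The nested roots in Section 5 are modelled on [12]. To our knowledge, the dimensions in the table and the matrix certificate of Section 3 are new.

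The article has the following structure.

Section 2 defines the admissible constructions and states the main theorem.

In Section 3, we obtain optimality conditions with one $n\times n$ matrix per time.

In Section 4, we construct the exact dual problems and treat divided endpoints.

Section 5 contains a perturbation result for moving coordinate systems.

In Section 6, this result is applied to two model problems, which give the lower bounds.

## 2. Needed notions and statement of the result

Fix $n,T\ge1$. Time indices are read modulo $T+1$. The *data of stage* $t<T$ are $F(\cdot,t)$ and $D_t$, where $D_0=\mathbb R^n$. The data of stage $T$ are $f$ and $S$. Put

$$G_t=\operatorname{gph}F(\cdot,t)\cap(D_t\times\mathbb R^n),\qquad \varphi=f+\delta_S,$$

where $\delta_S$ is the indicator function. A trajectory is *feasible* if it satisfies (2), (3) and has finite cost.

**Definition 2.1.** A *dual scheme of dimension $m$* consists of a semialgebraic set $\Xi$ of dimension $m$ and, for each $t=0,\dots,T$, a rule assigning to the data of stage $t$ a function $M_t:\Xi^2\to[-\infty,+\infty]$. The dual problem is to maximize

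$$J(\xi)=\sum_{t=0}^{T}M_t(\xi_t,\xi_{t+1}),\qquad \xi\in\Xi^{T+1}. \tag{4}$$

A sum containing $-\infty$ equals $-\infty$. The scheme is *exact* if, for every problem (PD), we have $J\le\rho$, with equality at some $\xi$ whenever $\rho$ is finite.

**Definition 2.2.** An *optimality scheme* is defined in the same way, except that $M_t$ takes only the values $0,-\infty$ and may also depend on the pair $(\tilde x_t,\tilde x_{t+1})$ of a given feasible trajectory. It is *exact* if $\tilde x$ is optimal precisely when $J(\xi)=0$ for some $\xi$.

The equations $M_t=0$, $t<T$, play the role of the Euler–Lagrange inclusion, and $M_T=0$ that of the transversality condition.

**Definition 2.3.** A scheme is *semialgebraic* if, whenever the inputs of a rule range over a semialgebraic family with parameter $\theta$, the resulting function is semialgebraic jointly in $\theta$ and the adjoint variables.

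**Definition 2.4.** A problem is *divided* if its endpoint data are given as $\varphi(x_0,x_T)=\varphi_0(x_0)+\varphi_T(x_T)$ with $\varphi_0,\varphi_T$ convex. A *divided scheme* is a scheme for such problems in which $M_T=M^-(\xi_0)+M^+(\xi_T)$. Here $M^-$ is assigned to $\varphi_0$ and $M^+$ to $\varphi_T$; in an optimality scheme they may also use $\tilde x_0$ and $\tilde x_T$, respectively.

By the Tarski–Seidenberg theorem, every scheme described by first-order formulas in the data is semialgebraic. This covers conjugates, support functions, tangent cones, faces and LAMs. In particular, the dual problem of [7], after maximization over its multipliers for $D_t$ and $S$, is a semialgebraic scheme of dimension $n$. Adding a label from a finite set, such as the multiplier $\lambda\in\{0,1\}$ of [7], does not change the dimension.

**Theorem 2.1.**

*(i) Exact semialgebraic dual schemes of dimension $n(n+1)$ and optimality schemes of dimension $n^2$ exist. Every exact semialgebraic dual or optimality scheme satisfies, respectively,*

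$$m\ge n(n+1)-\frac{n+1}{T+1},\qquad m\ge n^2-\frac{n}{T+1}. \tag{5}$$

*Hence $n(n+1)$ and $n^2$ are the least dimensions when $T>n$.*

*(ii) For every $T\ge1$, the least dimensions of exact semialgebraic divided dual and optimality schemes are $n(n+1)/2$ and $n(n-1)/2+1$.*

We shall use the following standard facts on semialgebraic sets [14]. A semialgebraic mapping with nonempty values has a semialgebraic selection. If $g:\Theta\to Y$ is semialgebraic and $\dim\Theta>\dim Y$, then some fibre of $g$ has positive dimension, and so contains an injective semialgebraic $C^2$ curve. A real semialgebraic function on an interval is $C^1$ outside a finite set.

## 3. Optimality conditions for undivided DSIs

In this section a *cone* is a convex set invariant under multiplication by positive numbers; it need not contain the origin. A *cycle* of sets $K_0,\dots,K_T\subseteq\mathbb R^{2N}$ is a sequence $(x_t)$ with $(x_t,x_{t+1})\in K_t$ for all $t$ modulo $T+1$. We shall show that, in suitable coordinates, the absence of cycles always has one of finitely many proofs.

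Put $\varepsilon=1/(8N(T+1))$. For each $I\subseteq\{1,\dots,N\}$ fix a finite $\varepsilon$-net, containing $0$, of the ball of radius $\sqrt N$ in $\mathbb R^I$. Superscripts denote coordinates. A *state* consists of an integer $r\in\{0,\dots,N\}$ and sets $Z_t\subseteq\{1,\dots,N\}$. It determines the subspaces

$$L_t=\{(z,z'):\ z^i=z'^i\ (i\le r),\quad z^i=0\ (i\in Z_t),\quad z'^i=0\ (i\in Z_{t+1})\}.$$

Initially $r=0$ and all $Z_t$ are empty. A *step* imposes a condition on each of the sets $H_0,\dots,H_T\subseteq\mathbb R^{2N}$ and then changes the state. There are two types.

*Type I* (for $r<N$). The condition at time $t$ is

$$z'^{\,r+1}\ge z^{r+1}\quad\text{on } H_t\cap L_t. \tag{6}$$

Afterwards $r$ is increased by one.

*Type II.* The step is specified by a set $I\subseteq\{1,\dots,r\}$, a set $E$ of times with a marked element $t_0$, indices $i(t)$ for $t\notin E$, and net vectors $\hat\pi_t\in\mathbb R^I$ for $t\in E$. These must satisfy

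$$\hat\pi_{t_0}=0,\qquad \max_{t\in E}|\langle\hat\pi_t,c\rangle|\ge\frac{|c|}{2N}\quad\text{for all }c\in\mathbb R^I. \tag{7}$$

Put $\ell_t(z)=\langle\hat\pi_t,z^I\rangle$ for $t\in E$, and $\ell_t(z)=z^{i(t)}$ otherwise. The condition at time $t$ is

$$\ell_{t+1}(z')\ge\ell_t(z)-2\varepsilon|z^I|\quad\text{on }H_t\cap L_t. \tag{8}$$

Afterwards $I$ is added to every $Z_t$, and $i(t)$ is added to $Z_t$ for $t\notin E$.

A *pattern* $\sigma$ is a list of at most $N(T+2)$ steps together with a time $t_*$. The set $\Sigma_N$ of patterns is finite. We say that $H_t$ *satisfies $\sigma$ at time $t$* if it meets the conditions of all the steps at that time and, when $t=t_*$, also $H_t\cap L_t=\varnothing$ in the final state.

**Proposition 3.1.** *If each $H_t$ satisfies the same pattern at time $t$, then $H_0,\dots,H_T$ have no cycle.*

*Proof.* Let $(z_t)$ be a cycle. We show by induction on the steps that $(z_t,z_{t+1})\in L_t$ for all $t$.

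In a step of type I, (6) makes $z_t^{r+1}$ nondecreasing around the cycle, hence constant.

In a step of type II, $c=z_t^I$ does not depend on $t$, and $\ell_{t_0}=0$. Summing (8) from $t_0$ to $t$, and from $t$ on to $t_0$, gives

$$|\ell_t(z_t)|\le2\varepsilon(T+1)|c|=\frac{|c|}{4N}.$$

By (7), $c=0$. Then $\ell_t(z_t)=0$ for all $t$, as required.

In the final state this contradicts $H_{t_*}\cap L_{t_*}=\varnothing$. □

**Theorem 3.1.** *Suppose that the cones $K_0,\dots,K_T\subseteq\mathbb R^{2N}$ have no cycle. Then there are a pattern $\sigma$ and invertible matrices $P_t$ such that*

$$H_t=\{(P_tx,P_{t+1}y):(x,y)\in K_t\}\ \text{ satisfies $\sigma$ at time $t$} \tag{9}$$

*for every $t$. If $x^1=y^1$ on every $K_t$, then the first row of every $P_t$ can be taken to be $(1,0,\dots,0)$.*

*Proof.* We first carry out a reduction in the original coordinates and then choose the matrices.

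*The reduction.* We maintain a subspace $W\subseteq\mathbb R^r$ and, for each $t$, a linearly independent list of linear forms on $\mathbb R^N$. The list consists of $r$ *conserved* forms $a_t=(a_t^1,\dots,a_t^r)$ and some *local* forms. Initially all lists are empty. Let $X_t$ be the common kernel of the local forms at time $t$ and of the forms $\langle e,a_t\rangle$, $e\in W$. Put

$$\Lambda_t=\{(x,y)\in X_t\times X_{t+1}:a_t(x)=a_{t+1}(y)\}.$$

If some $K_t\cap\Lambda_t$ is empty, stop and call this time $t_*$. Otherwise the convex set

$$\{(y_{t-1}-x_t)_{t=0}^T:\ (x_t,y_t)\in K_t\cap\Lambda_t\text{ for all }t\}$$

is nonempty and omits the origin. By proper separation [11, Theorem 11.3], there are linear forms $p_t$ such that $\sum_t[p_{t+1}(y_t)-p_t(x_t)]$ is nonnegative on the product of the cones $K_t\cap\Lambda_t$ and positive somewhere. Scaling all pairs but one towards zero, we get

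$$p_{t+1}(y)\ge p_t(x)\quad\text{on }K_t\cap\Lambda_t, \tag{10}$$

with strict inequality for some $t$ and some $(x,y)$. Let $E$ be the set of times at which $p_t$ lies in the span of the current list.

If $E=\varnothing$, append $p_t$ as the conserved form $a_t^{r+1}$ for every $t$, and extend the vectors of $W$ by a zero coordinate. This will be a step of type I.

If $E\ne\varnothing$, fix $t_0\in E$. For $t\in E$, discard the local forms from the expansion of $p_t$, so that $p_t=\langle\pi_t,a_t\rangle$. Then subtract $\langle\pi_{t_0},a_t\rangle$ from every $p_t$. Neither operation changes $E$ or the differences in (10). We may therefore assume $\pi_{t_0}=0$. Append $p_t$ as a local form for each $t\notin E$, and replace $W$ by

$$W'=W+\operatorname{span}\{\pi_t:t\in E\}.$$

This will be a step of type II.

If $E$ contained all times and $W'=W$, then every $p_t$ would vanish on $X_t$, contrary to the strict inequality in (10). So each step increases the total length of the lists or the dimension of $W$. The reduction therefore stops after at most $N(T+2)$ steps.

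*The matrices.* For each step of type II, choose among the classes of the $\pi_t$ a basis of $W'/W$ whose determinant has the largest absolute value. Give $W'/W$ the inner product that makes this basis orthonormal. By Cramer's rule, the class of each $\pi_t$ has coordinates in $[-1,1]$, and hence norm at most $\sqrt N$.

Let $\bar r$ be the final value of $r$, and regard all the spaces $W$ as an increasing chain in $\mathbb R^{\bar r}$. Call the position of the last nonzero coordinate of a vector its *index*. By Gaussian elimination, a $k$-dimensional subspace has exactly $k$ indices.

For a step of type II, let $I$ be the set of indices of $W'$ that are not indices of $W$. They do not exceed the value of $r$ at that step. For $i\in I$ choose $e_i\in W'$ of index $i$ with positive $i$-th coordinate. The classes of these vectors form a basis of $W'/W$. Orthonormalize them by the Gram–Schmidt process in increasing order of $i$. This preserves the index of $e_i$ and the sign of its $i$-th coordinate. For the remaining $i\le\bar r$, let $e_i$ be the $i$-th unit vector.

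As rows of $P_t$ take first the forms $\langle e_i,a_t\rangle$, $i\le\bar r$, then the local forms at time $t$, and then any forms completing a basis.

The matrix with rows $e_i$ is lower triangular with positive diagonal and does not depend on $t$. Moreover, each $W$ is spanned by the vectors $e_i$ chosen up to that step. Hence, at every step, $P_t\times P_{t+1}$ carries $\Lambda_t$ onto $L_t$, where $i(t)$ is the row number of the appended local form.

In a step of type I, $z'^{\,r+1}-z^{r+1}$ is a positive multiple of $p_{t+1}(y)-p_t(x)$ on $\Lambda_t$. So (10) gives (6).

In a step of type II, let $\bar\pi_t\in\mathbb R^I$ be the coordinate vector of the class of $\pi_t$ in the basis $(e_i)_{i\in I}$. Then $p_t=\langle\bar\pi_t,z^I\rangle$ on $X_t$ for $t\in E$. Choose net vectors with $|\hat\pi_t-\bar\pi_t|\le\varepsilon$ and $\hat\pi_{t_0}=0$. The $\bar\pi_t$ include an orthonormal basis, so

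$$\max_{t\in E}|\langle\hat\pi_t,c\rangle|\ge(N^{-1/2}-\varepsilon)|c|\ge\frac{|c|}{2N},$$

which is (7). Since $z^I=z'^I$ on $L_t$, inequality (10) gives (8). The stopping rule gives the final condition. This proves (9).

For the last assertion, begin with a step of type I in which $p_t(x)=x^1$. The first row of every $P_t$ is then $(\beta,0,\dots,0)$ with the same $\beta>0$. Dividing all $P_t$ by $\beta$ leaves the cones $H_t$ unchanged. □

For a feasible trajectory $\tilde x$, take $N=n$ and

$$\begin{aligned}K_t&=\{\lambda(x-\tilde x_t,\,y-\tilde x_{t+1}):\lambda>0,\ (x,y)\in G_t\},\quad t<T,\\ K_T&=\{\lambda(x-\tilde x_T,\,y-\tilde x_0):\lambda>0,\ \varphi(y,x)<\varphi(\tilde x_0,\tilde x_T)\}.\end{aligned} \tag{11}$$

**Theorem 3.2.** *A feasible trajectory $\tilde x$ is optimal in (PD) if and only if there are $\sigma\in\Sigma_n$ and invertible $n\times n$ matrices $P_0,\dots,P_T$ for which the cones (11) satisfy (9). These conditions form an exact semialgebraic optimality scheme of dimension $n^2$.*

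*Proof.* If $x$ is a better trajectory, then $x-\tilde x$ is a cycle of (11). Conversely, if $\bar x$ is a cycle, then by convexity $\tilde x+\gamma\bar x$ is feasible and better for small $\gamma>0$. The equivalence now follows from Proposition 3.1 and Theorem 3.1.

Take $\Xi=\Sigma_n\times GL_n(\mathbb R)$. Put $M_t=0$ if the patterns in $\xi_t$ and $\xi_{t+1}$ agree and (9) holds at time $t$, and $M_t=-\infty$ otherwise. This is a first-order condition on the inputs of stage $t$. □

**Remark 3.1.** For $t<T$, inequality (10) is the LAM inclusion for $x_t^*=-p_t$, written for the tangent cone restricted to $\Lambda_t$. The reduction may produce a number of such sequences proportional to $T$. Theorem 3.1 stores what is needed of them in one matrix per time and one finite label. The set of labels depends on $n$ and $T$.

## 4. On exact duality for DSI problems

**Theorem 4.1.** *Problem (PD) has an exact semialgebraic dual scheme of dimension $n(n+1)$.*

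*Proof.* Take $N=n+1$ and, for $\gamma\in\mathbb R$, put

$$\begin{aligned}K_t&=\{\lambda((1,x),(1,y)):\lambda>0,\ (x,y)\in G_t\},\quad t<T,\\ K_T(\gamma)&=\{\lambda((1,x),(1,y)):\lambda>0,\ \varphi(y,x)<\gamma\}.\end{aligned}$$

These cones have no cycle exactly when $\gamma\le\rho$.

Let $\Xi$ consist of the pairs $(\sigma,P)$, where $\sigma\in\Sigma_{n+1}$ and $P$ is invertible with first row $(1,0,\dots,0)$. Its dimension is $n(n+1)$. Define $M_t$, $t<T$, as in Theorem 3.2. Let $M_T(\xi_T,\xi_0)$ be the supremum of those $\gamma$ for which the two patterns agree and $K_T(\gamma)$ satisfies (9), with $\sup\varnothing=-\infty$. All these rules are first-order.

Proposition 3.1 gives $J\le\rho$. If $\rho$ is finite, Theorem 3.1 with $\gamma=\rho$ gives a point where $J\ge\rho$. □

**Theorem 4.2.** *Divided problems have an exact semialgebraic divided dual scheme of dimension $n(n+1)/2$, and an exact semialgebraic divided optimality scheme of dimension $n(n-1)/2+1$.*

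*Proof.* An adjoint variable is a triple $(Q,\beta,q)$. Here $Q$ is a $k\times n$ matrix with orthonormal rows, $0\le k\le n$, $\beta\in\mathbb R^k$, and $q\in\ker Q$. Put $X=\{x:Qx=\beta\}$. Let $s(x)$ be the sign of the first nonzero coordinate of $Qx-\beta$, with $s=0$ on $X$. Consider the conditions

$$s_0\ge0\ \text{on }\operatorname{dom}\varphi_0,\qquad s_{t+1}(y)\ge s_t(x)\ \text{on }G_t,\qquad s_T\le0\ \text{on }\operatorname{dom}\varphi_T. \tag{12}$$

Define

$$M^-=\inf_{X_0}\,(\varphi_0-\langle q_0,\cdot\rangle),\qquad M^+=\inf_{X_T}\,(\varphi_T+\langle q_T,\cdot\rangle),$$

$$M_t=\inf\{\langle q_t,x\rangle-\langle q_{t+1},y\rangle:(x,y)\in G_t\cap(X_t\times X_{t+1})\},$$

replacing a term by $-\infty$ if its condition in (12) fails. Under (12), every feasible trajectory has $x_t\in X_t$ for all $t$. Summation then gives $J\le\rho$.

Let $\rho$ be finite and let $\hat x$ be feasible. Start with $k=0$ at all times, so that (12) holds. Let $v(e)$ be the infimum of $\varphi_0(y_0)+\varphi_T(x_T)$ subject to

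$$x_t,y_t\in X_t,\quad y_t-x_t=e_t\quad(0\le t\le T),\qquad (x_t,y_{t+1})\in G_t\quad(t<T).$$

The function $v$ is convex, $v(0)=\rho$, and $\operatorname{dom}v\subseteq\prod_t\ker Q_t$.

If $0\in\operatorname{ri}\operatorname{dom}v$, then $v$ is proper and has a subgradient $q\in\prod_t\ker Q_t$ at $0$ [11, Theorems 7.2 and 23.4]. The subgradient inequality says that $J\ge\rho$.

Otherwise there is a nonzero $p\in\prod_t\ker Q_t$ that is nonnegative on $\operatorname{dom}v$. Put $\ell_t(x)=\langle p_t,x-\hat x_t\rangle$. Varying one block of variables at a time from $\hat x$, we obtain

- $\ell_0\ge0$ on $X_0\cap\operatorname{dom}\varphi_0$;
- $\ell_{t+1}(y)\ge\ell_t(x)$ on $G_t\cap(X_t\times X_{t+1})$;
- $\ell_T\le0$ on $X_T\cap\operatorname{dom}\varphi_T$.

Whenever $p_t\ne0$, append $\ell_t/|p_t|$ to the components of $Q_tx-\beta_t$. This replaces $s_t$ by $\operatorname{sign}\ell_t$ on the old $X_t$ and leaves it unchanged elsewhere. Conditions (12) persist. Indeed, on $G_t$ either $s_t(x)=-1$, or $s_{t+1}(y)=1$, or both old signs vanish and the inequality for $\ell$ applies. The endpoint conditions are immediate. Since $\sum_t\dim X_t$ decreases, we eventually reach the first case.

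For fixed $k$ the triples form a set of dimension $\sum_{i=1}^k(n-i)+n$. Its maximum over $k$ is $n(n+1)/2$.

For the optimality scheme take $\hat x=\tilde x$. Then $\beta_t=Q_t\tilde x_t$ need not be stored. We require (12) and that each infimum be attained at $\tilde x$. This holds exactly when the dual objective equals the cost of $\tilde x$. The pairs $(Q,q)$ have dimension

$$\binom n2-\binom{n-k}2+(n-k),$$

whose maximum over $k$ is $\binom n2+1$. All the rules are first-order. □

## 5. A perturbation result

For $z\in\mathbb R^d$ define

$$w_1(z)=z^1,\qquad w_{i+1}(z)=z^{i+1}+w_i(z)^{1/3},$$

$$C=\{z:w_1,\dots,w_d\ge0\},\qquad C'=\{z:w_1,\dots,w_{d-1}\ge0\}.$$

By induction, $\{w_1,\dots,w_i\ge0\}$ is closed and convex, and $w_{i+1}$ is continuous and concave on it. Thus $C\subseteq C'$ are closed convex semialgebraic sets. Looking at the coordinates in turn gives

$$z,-z\in C'\ \Longrightarrow\ z^1=\dots=z^{d-1}=0\ \text{ and }\ w_d(\pm z)=\pm z^d. \tag{13}$$

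**Proposition 5.1.** *Let $\Delta_\tau$ be a $C^2$ family of invertible affine maps of $\mathbb R^d$, with $\tau$ in an open interval. Let $V_j(\tau)$ be the span of the first $j$ components of $\Delta_\tau$ in the space of affine functions. Suppose that $V_j$ is nonconstant for some $j<d$.*

*Then there are $\tau$ and $\kappa>0$ with the following property. For all small $\eta>0$ there are $\tau'$ and $\zeta$ such that $|\tau'-\tau|=\eta^{3/2}$ and the vectors $z=\Delta_\tau\zeta$, $z'=\Delta_{\tau'}\zeta$ satisfy*

$$z,z'=O(\eta),\qquad z',-z\in C,\qquad z^d=-\kappa\eta,\qquad w_d(-z)\ge\eta^{6/7}. \tag{14}$$

*Proof.* Take the least $j$ for which $V_j$ is nonconstant. There is $\tau$ at which the derivative $h=\dot\Delta^j_\tau$ does not belong to $V_j(\tau)$. Otherwise the first $j$ components would satisfy a linear differential system with continuous coefficients, and their span would be constant.

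Regard $h$ as an affine function of $z=\Delta_\tau\zeta$. It does not vanish identically on $Y=\{z:z^1=\dots=z^j=0\}$. Since $j<d$, we can choose $v\in Y$ with $v^d=-\kappa<0$ and $h(v)\ne0$. Then there is $c>0$ such that $|h(\eta v)|\ge4c\eta$ for small $\eta>0$. Put

$$\tau'=\tau+\eta^{3/2}\operatorname{sign}h(\eta v),\qquad z=\eta v-c\eta^{5/2}\mathbf e_j,\qquad \zeta=\Delta_\tau^{-1}z,$$

where $\mathbf e_j$ is the $j$-th unit vector.

Clearly $z,z'=O(\eta)$ and $z^d=-\kappa\eta$. The first $j-1$ coordinates of $z'$ vanish, because $V_{j-1}$ is constant. By Taylor's formula,

$$z'^j=z^j+(\tau'-\tau)h(z)+O(\eta^3)\ge3c\eta^{5/2}-O(\eta^3)\ge c\eta^{5/2}.$$

Thus both $z'$ and $-z$ have $w_i=0$ for $i<j$ and $w_j\ge c\eta^{5/2}$. Consequently

$$w_{j+1}\ge c^{1/3}\eta^{5/6}-O(\eta)\ge\eta^{6/7}.$$

Finally, $w_i\ge\eta^{6/7}$ implies $w_{i+1}\ge\eta^{2/7}-O(\eta)\ge\eta^{6/7}$. This proves (14). □

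## 6. Lower bounds in two model problems

We write $\mathbb B$ for the closed unit ball. In both models $D_t=\mathbb R^n$, so $G_t$ is the graph of $F(\cdot,t)$.

### 6.1. The undivided problem

**Theorem 6.1.** *The bounds (5) hold for every semialgebraic dual or optimality scheme that is exact on the problems with compact semialgebraic $G_t$ and $S$, linear $f$, and $D_t=\mathbb R^n$.*

*Proof.* Consider first a dual scheme. Let $\theta=(A_0,\dots,A_T)$, where $A_tx=P_tx-b_t$ are invertible affine maps of $\mathbb R^n$. Impose the normalization

$$(P_0)_{ii}=1\quad(1\le i\le n),\qquad b_0^1=0. \tag{15}$$

The set $\Theta$ of these parameters has dimension $(T+1)n(n+1)-(n+1)$.

Let $R$ reverse the order of the coordinates in $\mathbb R^n$. Take $d=2n$ and define invertible affine maps

$$\Delta_s(x,y)=(A_sy-A_0x,\ RA_0x),\qquad s=1,\dots,T.$$

The problem with parameter $\theta$ has the data

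$$\begin{gathered}G_0=\{(x,y):\Delta_1(x,y)\in C\cap\mathbb B\},\\ G_t=\{(x,y):A_{t+1}y=A_tx,\ |A_tx|\le2\},\quad 1\le t<T,\\ S=\{(x_0,x_T):-\Delta_T(x_0,x_T)\in C'\cap\mathbb B\},\qquad f(x_0,x_T)=(A_0x_0)^1.\end{gathered} \tag{16}$$

The cost is linear and equals the last component of each $\Delta_s$. Along a feasible trajectory $\Delta_1(x_0,x_1)=\Delta_T(x_0,x_T)$, so (13) gives $f\ge0$. The trajectory $x_t=A_t^{-1}(0)$ has cost zero. Hence $\rho=0$ for every $\theta$.

Choose semialgebraically a dual solution $\xi(\theta)\in\Xi^{T+1}$. Suppose that $m(T+1)<\dim\Theta$. Then $\xi(\theta)$ has a constant value $\xi$ along an injective semialgebraic $C^2$ curve $\theta(\tau)$. The numbers $\mu_t(\tau)=M_t(\xi_t,\xi_{t+1})$, computed from the data of $\theta(\tau)$, are finite and sum to zero. After shrinking the interval, they are $C^1$ in $\tau$.

Fix $s\in\{1,\dots,T\}$. Form a *mixed problem* by taking stages $0,\dots,s-1$ from $\theta(\tau')$ and stages $s,\dots,T$ from $\theta(\tau)$. By weak duality at $\xi$, its value is at least

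$$\sum_{t<s}\bigl(\mu_t(\tau')-\mu_t(\tau)\bigr)\ge-O(|\tau'-\tau|). \tag{17}$$

Suppose that the span of the first $j$ components of $\Delta_s$ varies along the curve for some $j<2n$. Take $\tau,\tau'$ and $\zeta=(x_0,x_s)$ from Proposition 5.1. Write $A_t,A_t'$ for the maps at $\tau,\tau'$, and put

$$x_t=(A_t')^{-1}A_s'x_s\quad(1\le t\le s),\qquad x_t=A_t^{-1}A_sx_s\quad(s\le t\le T).$$

For this trajectory, $\Delta_1(x_0,x_1)$ at $\tau'$ equals $z'$, and $\Delta_T(x_0,x_T)$ at $\tau$ equals $z$. By (14), it is feasible in the mixed problem for small $\eta$, and its cost is $-\kappa\eta$. Since $|\tau'-\tau|=\eta^{3/2}$, this contradicts (17). Hence all these spans are constant.

Now let $A_t,A_t'$ belong to any two points of the curve. Constancy of the first $n$ spans gives

$$A_s'y-A_0'x=B(A_sy-A_0x)$$

with $B$ lower triangular. Therefore, for some vector $c$,

$$A_0'=BA_0+c,\qquad A_s'=BA_s+c. \tag{18}$$

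For $i\ge2$, the function $(A_0'x)^i$ is component number $2n-i+1<2n$ of the primed map $\Delta_s$. It is thus a linear combination of the components of $A_sy-A_0x$ and of $(A_0x)^i,\dots,(A_0x)^n$. The first group cannot occur, because the function does not depend on $y$. Comparison with (18) shows that $B_{ij}=0$ for $j<i$ and that $c^i=0$.

So $B$ is diagonal, and (15) gives $B=I$ and $c^1=0$. Hence $A_0'=A_0$ and $A_s'=A_s$. As $s$ was arbitrary, the curve is constant, which is a contradiction. Thus $m(T+1)\ge\dim\Theta$, and this is the first bound in (5).

For an optimality scheme, restrict to $b_0=\dots=b_T=0$ and take $\tilde x=0$. The parameter set now has dimension $(T+1)n^2-n$. The zero trajectory is optimal in each problem (16), and it is feasible with cost zero in each mixed problem. The argument applies with all $\mu_t=0$ and gives the second bound. □

### 6.2. The divided problem

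**Theorem 6.2.** *Suppose that a semialgebraic divided scheme is exact on the divided problems with semialgebraic data in which the $G_t$ are compact and $\varphi_0,\varphi_T$ are continuous on compact domains. Then $m\ge n(n+1)/2$ for a dual scheme, and $m\ge n(n-1)/2+1$ for an optimality scheme.*

*Proof.* Take $d=n$ and $\Delta x=Px-b$, where $P$ is upper triangular with unit diagonal and $b^n=0$. Then $(\Delta x)^n=x^n$. Let $\theta=(P,b,u)$, $u\in\mathbb R$, range over a small open ball about $(I,0,0)$ in this parameter space. Its dimension is $n(n+1)/2$.

Let each $G_t$ be the graph of the identity on a fixed ball containing all the sets $\Delta^{-1}(\mathbb B)$. Put

$$\begin{aligned}\varphi_0(x)&=ux^n&&\text{if }\Delta x\in C'\cap\mathbb B,\\ \varphi_T(x)&=-(u+1)x^n-w_n(-\Delta x)&&\text{if }-\Delta x\in C'\cap\mathbb B,\end{aligned}$$

with the value $+\infty$ elsewhere. By (13), the feasible trajectories are the constants $x$ with $\Delta x=(0,\dots,0,x^n)$, $|x^n|\le1$. All of them have cost zero.

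Choose semialgebraically a dual solution $\xi(\theta)$. If $m<n(n+1)/2$, its first entry $\xi_0$ is constant along an injective semialgebraic $C^2$ curve $\theta(\tau)$. Let $\mu(\tau)$ be the value $M^-(\xi_0)$ for $\theta(\tau)$. It is finite, and we may assume that it is $C^1$.

Take $\varphi_0$ from $\theta(\tau')$ and the other data from $\theta(\tau)$. Weak duality at $\xi(\theta(\tau))$ shows that the value of this mixed problem satisfies

$$\rho(\tau',\tau)\ge\mu(\tau')-\mu(\tau). \tag{19}$$

If some $V_j$, $j<n$, were nonconstant, Proposition 5.1 would give a feasible constant trajectory of cost at most $O(\eta)-\eta^{6/7}$. This contradicts (19), whose right side is $O(\eta^{3/2})$. So these spans are constant. The triangular normalization of $P$, together with $b^n=0$, then makes $\Delta$ constant.

It follows that $\rho(\tau',\tau)=\rho(\tau,\tau')=-|u(\tau')-u(\tau)|$. Adding the two inequalities (19) shows that $u$ is constant as well. This contradicts injectivity.

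For an optimality scheme put $b=0$ and $\tilde x=0$. There remain $n(n-1)/2+1$ parameters, and the same argument applies with $\mu=0$. □

Theorems 3.2, 4.1, 4.2, 6.1 and 6.2 together prove Theorem 2.1.

**Remark 6.1.** Some regularity of the scheme is necessary for any such lower bound, since an arbitrary bijection encodes finitely many real numbers in one. Conditions stated through infinite sequences of approximate multipliers, as in [13], lie outside Definitions 2.1 and 2.2. Our upper bounds concern dimension only: the dual problems are not claimed to be concave or efficiently solvable. For undivided problems with $T\le n$, the least dimensions are determined only up to the additive terms in (5).
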